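\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\title{A Staircase Law for the Sampling Sparsity of Causal\\ Analog-to-Spike Conversion with Higher-Order Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrate-and-fire produces, without delay, a sparsest spike train of a prescribed accuracy. This presumes that a spike acts on the reconstruction instantaneously. We determine what remains of this property when spikes are decoded by a kernel that rises continuously. We treat kernels of integer order $r\geq 2$, which include all stable minimum-phase rational filters of relative degree $r$, such as the alpha synapse. A converter has latency $d$, receives inputs of amplitude at most $B$, and may make a uniform error $\lambda\vartheta$. Its spike count is compared, in the worst case, with that of the sparsest spike train of error below $\vartheta$. For $\tau=\max\{d,(\vartheta/B)^{1/r}\}\in(0,1]$ we prove that the best achievable ratio has the exact order $\tau^{-(r-1)/J}$ whenever $2J-1<\lambda<2J+1$ for an integer $J\geq 1$. The lower bound also holds for randomized converters and graded spikes. At zero latency the upper bound is attained by a filter bank with $J$ leaky integrate-and-fire neurons and a rounding stage. The ratio stays bounded as $\tau\to0$ if and only if $\lambda$ grows at least proportionally to $\log(1/\tau)$.
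\end{abstract}

\section{Introduction}
Event-based sensing promises low latency and few events at the same time. For Integrate-and-Fire (IF) and Send-on-Delta (SOD)~\cite{Miskowicz} this promise has a precise form, due to Moser and Lunglmayr~\cite{ML}, see also~\cite{MWL}. IF is causal, and yet no spike train whose running integral stays closer than the threshold $\vartheta$ to that of the input has fewer spikes. Knowledge of the future is therefore of no use. The same paper shows that exact optimality can fail for Leaky Integrate-and-Fire (LIF), although it is observed in most of the experiments reported there.

In both models the error is measured by an Alexiewicz norm~\cite{Alexiewicz,MLneuro}, which amounts to decoding each spike by a step or by a decaying exponential. The reconstruction jumps at the instant of the spike. Many receivers of spikes behave differently. The postsynaptic potential of a current-based neuron rises continuously, in biological models~\cite{Gerstner} as well as in neuromorphic hardware~\cite{Loihi}, and so does the response of any low-pass filter of order two or more. This leads to the question of whether sparsity without delay is a general feature of spike coding or a peculiarity of these two decoders.

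We show that it depends on the jump, and we quantify the loss in its absence. Let the decoding kernel have integer order $r\geq2$ in the sense of Section~\ref{s:prelim}. Give the converter a latency $d$ and an error budget $\lambda\vartheta$, and bound the input by $B$. Let $R$ be the smallest factor by which such a converter can be guaranteed to exceed the sparsest spike train of error below $\vartheta$. Our main result is
\begin{equation}\label{eq:intro}
R\asymp\tau^{-(r-1)/J}\quad\text{for}\quad 2J-1<\lambda<2J+1,\qquad \tau=\max\{d,(\vartheta/B)^{1/r}\}\in(0,1],
\end{equation}
where $J=1,2,\ldots$ and the implied constants depend only on the kernel and on $\lambda$. The loss is thus polynomial for every fixed margin, and its exponent is a staircase in $\lambda$ with steps at the odd integers. The reason is that each new time scale allows a signal to cross the full width $2\vartheta$ of its tolerance tube at no extra cost to a converter that knows the future. A causal converter must either accept this additional error or pay for speed.

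Several lines of work are close. Spike encoders for smooth decoding filters go back at least to~\cite{BSA}, and reconstruction from LIF spikes is analyzed in~\cite{CarbajalRomero}. Pedersen, Lindeberg and Gerstoft~\cite{PLG} combine a causal filter bank with LIF neurons and bound the reconstruction error. Our converter has a similar architecture, but its filters and thresholds are designed for a comparison with the minimal spike count. Such comparisons are the subject of competitive analysis~\cite{SleatorTarjan}. Yi and Zhang~\cite{YiZhang} apply it to the number of updates needed to track a function within a tolerance. Shi et al.~\cite{Shi} obtain constant ratios for higher-order switching costs in discrete time, with squared switching costs and strongly convex error penalties. Baby and Wang~\cite{BabyWang} prove statistical rates for online estimation under higher-order total variation. We are not aware of an earlier result of the form~(\ref{eq:intro}).

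Section~\ref{s:prelim} defines the model. Section~\ref{s:onset} gives a first, qualitative answer: on a finite horizon, an absolutely continuous kernel admits a causal sparsity guarantee exactly when it starts with a jump. Section~\ref{s:blocks} provides the building blocks for kernels of higher order, and Section~\ref{s:staircase} proves~(\ref{eq:intro}). Section~\ref{s:large} determines how large the margin must be to remove the loss. Three proofs are deferred to the appendices.

\section{Mathematical Preliminaries}\label{s:prelim}
Signals are defined on $[0,\infty)$ and extended by zero. We write $D$ for the distributional derivative on $\mathbb{R}$ and $\M$ for the finite signed measures on $[0,\infty)$. The total variation norm is $\|\cdot\|_1$, and the Dirac impulse $\delta$ is the unit of convolution. As in~\cite{ML}, $\F$ consists of the bounded integrable functions superimposed with finitely many Dirac impulses. For $B<\infty$, $\F_B$ consists of the integrable functions bounded by $B$, and $\F_\infty:=\F$. The space $\mathbb{S}_\vartheta$ consists of the finite spike trains $s=\sum_k s_k\delta(\cdot-t_k)$ with $s_k\in\vartheta\mathbb{Z}$, so that $\|s\|_1/\vartheta$ counts unit spikes.

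The Alexiewicz norm of $\sigma\in\M$ is $\|\sigma\|_A=\sup_t|\sigma([0,t])|$. The operator $\IF_\theta$ integrates its input. Whenever the potential $z$ satisfies $|z|\geq\theta$, it emits the spike $\sgn(z)\,\theta\lfloor|z|/\theta\rfloor$ and subtracts it from $z$. It is causal and satisfies
\begin{equation}\label{eq:IF}
\|\sigma-\IF_\theta(\sigma)\|_A\leq\theta,\qquad \|\IF_\theta(\sigma)\|_1\leq\|\sigma\|_1 .
\end{equation}
The first bound holds by construction. The second is the telescoping argument of~\cite[Theorem~1]{ML}: each spike lowers $|z|$ by its own modulus, and the input raises $|z|$ by at most $\|\sigma\|_1$ in total.

A decoder with kernel $h$ reconstructs $h*s$ from the spike train $s$, and the target is $h*f$. Accordingly we put
\begin{equation}\label{eq:OPT}
\|f\|_h:=\sup_t|(h*f)(t)|,\qquad
\OPT(f):=\min\{\|s\|_1:\ s\in\mathbb{S}_\vartheta,\ \|f-s\|_h<\vartheta\},
\end{equation}
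with $\min\emptyset=\infty$. The kernels $h=1$ and $h=e^{-\alpha t}$ give the Alexiewicz norm and its leaky version. All our proofs remain valid with $\leq\vartheta$ in~(\ref{eq:OPT}).

For an integer $r\geq1$ let
\[
e_r(t):=\frac{t^{r-1}e^{-t}}{(r-1)!}\quad(t\geq0),\qquad L:=(D+1)^r,\qquad\text{so that}\quad Le_r=\delta .
\]
We say that $h$ has {\it order} $r$ if $h=e_r*\mu$, where $\mu\in\M$ has a convolution inverse $\mu^{-1}\in\M$. This covers every rational transfer function $\hat h(p)$ of relative degree $r$ with all poles and zeros in the open left half-plane. Indeed, $(p+1)^r\hat h(p)$ and its reciprocal are then proper and stable. LIF with positive leak corresponds to order $1$. The alpha kernel $te^{-\alpha t}$ and the double exponential $e^{-\alpha_1t}-e^{-\alpha_2t}$, with $\alpha>0$ and $0<\alpha_1<\alpha_2$, have order $2$. For a kernel of order $r$ we have
\begin{equation}\label{eq:inverse}
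|h(t)|\leq\|\mu\|_1\,t^{r-1},\qquad y=h*(\mu^{-1}*Ly)
\end{equation}
for every $y$ that vanishes on the negative axis and satisfies $Ly\in\M$. Up to constants, $\|Ly\|_1$ is therefore the cost of producing the reconstruction $y$.

We study converters $Q:\F_B\to\mathbb{S}_\vartheta$ under three conditions.
\begin{itemize}
\item[(i)] {\bf Latency Condition.} If $f=g$ on $[0,t+d]$, then $Q(f)=Q(g)$ on $[0,t]$. Thus $Q$ can be run with delay $d$, and $d=0$ means causality.
\item[(ii)] {\bf Accuracy Condition.} $\|f-Q(f)\|_h<\lambda\vartheta$ for all $f\in\F_B$. We call $\lambda>0$ the {\it margin}.
\item[(iii)] {\bf Relative Sparsity Condition.} $\|Q(f)\|_1\leq\rho\,\OPT(f)+b$ for all $f\in\F_B$, with a constant $b$ that does not depend on $f$.
\end{itemize}
Let $R=R_h(\lambda,d,B,\vartheta)$ be the infimum of all $\rho\geq1$ for which such a converter exists, and $R=\infty$ if there is none. For a kernel of order $r$ we call
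\begin{equation}\label{eq:tau}
\tau:=\max\{d,\ (\vartheta/B)^{1/r}\}
\end{equation}
the {\it reaction time}. Its second term is the time that an input of size $B$ needs to move $h*f$ by about $\vartheta$. Dividing all signals by $\vartheta$, we assume $\vartheta=1$ in every proof. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Sparsity and the Onset of the Kernel}\label{s:onset}
We begin with a qualitative statement, which needs no assumption on the order. In this section only, all signals, norms and conditions are restricted to a finite interval $[0,T]$.

\begin{theorem}[Onset Dichotomy]\label{th:onset}
Let $h\not\equiv0$ be absolutely continuous on $[0,T]$, and let $d=0$ and $B=\infty$.
\begin{itemize}
\item[(a)] If $h(0)\neq0$, then IF with a suitable threshold has a finite margin and satisfies $\|Q(f)\|_1\leq2\,\OPT(f)$.
\item[(b)] If $h(0)=0$, then no causal converter with a finite margin satisfies $\|Q(f)\|_1\leq\Phi(\OPT(f))$ for a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ and all $f$ with finite $\OPT(f)$.
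\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $h=1*\mu$ with $\mu=h(0)\delta+h'$. This measure is invertible on $[0,T]$, because a Volterra equation of the second kind with an integrable kernel has an integrable resolvent~\cite[Chapter~2]{GLS}. Hence $\|\cdot\|_h\leq\|\mu\|_1\|\cdot\|_A$ and $\|\cdot\|_A\leq\|\mu^{-1}\|_1\|\cdot\|_h$. Take $Q=\IF_m$ with an integer $m\geq4\|\mu^{-1}\|_1$. Its error is at most $m\|\mu\|_1$.

Let $s^*$ attain $\OPT(f)$, so that $\|f-s^*\|_A\leq m/4$, and let $x(t)=(s^*-Q(f))([0,t])$. At simultaneous spikes we count that of $s^*$ first. After a positive spike of $Q(f)$ of height $a\geq m$ the potential is nonnegative, so $x\geq-m/4$. This spike has lowered $|x|$ by $x+a-|x|\geq a/2$. Negative spikes behave symmetrically. Since $s^*$ raises $|x|$ by at most $\|s^*\|_1$ in total, $\|Q(f)\|_1\leq2\|s^*\|_1$.

(b) For every large integer $n$ there is a first time $u(n)>0$ at which $|h|=1/(2n)$, and $u(n)$ is strictly decreasing in $n$. Choose large integers $n_1<n_2<\ldots$ with $n_j\geq2^j\Phi(n_1+\dots+n_{j-1})$. Put $t_j=T-u(n_j)$, $f_0=0$ and
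\[
f_j=f_{j-1}+\sgn\big(h(u(n_j))\big)\,n_j\,\delta(\cdot-t_j).
\]
Each $f_j$ is a spike train and $\|f_j-f_{j-1}\|_h=1/2$. Therefore $\OPT(f_j)\leq n_1+\dots+n_{j-1}$ and $\|Q(f_j)\|_1\leq2^{-j}n_j$.

Fix $J$. By causality, $Q(f_J)=Q(f_j)$ on $[0,t_{j+1})$ for $0\leq j<J$. Moreover $|h(T-t)|\leq1/(2n_j)$ for $t\geq t_j$. Splitting $[0,T]$ at the points $t_j$ gives
\[
|(h*Q(f_J))(T)|\leq\|h\|_\infty\Phi(0)+\sum_{j=1}^J2^{-j-1}.
\]
As $(h*f_J)(T)=J/2$, the error is unbounded in $J$.
\end{proof}

Part (b) uses unbounded inputs, zero latency and the end point of the horizon. From now on we work on $[0,\infty)$ and ask how much is gained by bounding the input or by allowing a delay.

\section{Spike-Train Quantization for Kernels of Higher Order}\label{s:blocks}
From here on $h=e_r*\mu$ has order $r\geq2$.

\subsection{From Graded Signals to Spike Trains}
A continuous kernel makes it possible to trade amplitude resolution for timing. The next lemma does this by pulse modulation. It is proved in Appendix A, and it shows in particular that $\OPT(f)$ is finite for all $f\in\F$.

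\begin{lemma}[Causal Rounding]\label{lem:round}
For every $\varepsilon>0$ there are a causal map $\Pi_\varepsilon:\M\to\mathbb{S}_1$ and a constant $C=C(h,\varepsilon)$ such that
$\|\sigma-\Pi_\varepsilon(\sigma)\|_h\leq\varepsilon$ and $\|\Pi_\varepsilon(\sigma)\|_1\leq C\|\sigma\|_1$ for all $\sigma\in\M$.
\end{lemma}

\subsection{Causal Filters of Almost Unit Gain}
The positions of the steps in~(\ref{eq:intro}) depend on the exact gain of the filters. We need causal low-pass filters with vanishing moments whose gain is arbitrarily close to one.

\begin{lemma}\label{lem:filter}
For every $0<\varepsilon\leq1$ there are smooth functions $K_\ell$ supported in $(0,\ell)$, $0<\ell\leq1$, and a constant $C=C(r,\varepsilon)$ with the following properties, where $H_\ell:=\delta-K_\ell$.
\begin{itemize}
\item[(a)] $\|K_\ell\|_1\leq1+\varepsilon$ and $\|(D+1)^iK_\ell\|_1\leq C\ell^{-i}$ for $1\leq i\leq r$.
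\item[(b)] $H_\ell*e_r$ is supported in $[0,\ell]$, and
\[
\|H_\ell*e_r\|_\infty\leq C\ell^{r-1},\qquad\|H_\ell*e_r\|_1\leq C\ell^{r},\qquad\|(D+1)(H_\ell*e_r)\|_1\leq C\ell^{r-1}.
\]
\item[(c)] $\|H_\ell*K_{\ell'}\|_1\leq C(\ell/\ell')^r$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\chi_1,\dots,\chi_{r-1}\in C_c^\infty(0,1)$ such that, for $0\leq m<r$, the integral $\int t^m\chi_i\,dt$ is $1$ if $m=i$ and $0$ otherwise. Let $k_0\geq0$ be smooth, supported in $(0,\eta)$ with $\eta<1$, and of integral one. Put $k=k_0-\sum_i(\int t^ik_0\,dt)\chi_i$. Then $\int k=1$, the moments of orders $1,\dots,r-1$ of $k$ vanish, and $\|k\|_1\leq1+\eta\sum_i\|\chi_i\|_1\leq1+\varepsilon$ for small $\eta$. Define
\[
K_\ell(t)=e^{-t}\ell^{-1}k(t/\ell).
\]
Multiplication by $e^{-t}$ respects convolution, does not increase norms, and turns $D$ into $D+1$. This gives (a).

Convolution with $k$ reproduces polynomials of degree less than $r$. Hence the Lipschitz function $g=(\delta-k)*t_+^{r-1}/(r-1)!$ vanishes outside $[0,1]$. Now (b) follows from $(H_\ell*e_r)(t)=e^{-t}\ell^{r-1}g(t/\ell)$. Finally $H_\ell*K_{\ell'}=(H_\ell*e_r)*LK_{\ell'}$, which gives (c).
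\end{proof}

\subsection{Sparsity Bounds for a Single Channel}
The nonlinear element of our converter is a LIF neuron with a partial reset. Let $u$ be continuous and zero for $t\leq0$, and let $\nu,\eta>0$. We build a spike train $\omega$, with trace $w=e_1*\omega$, by emitting the spike $\pm\eta$ whenever $u-w$ reaches $\pm(\nu+\eta)$. Here $u-w$ is the membrane potential of a neuron with input $(D+1)u$, and each spike resets it to $\pm\nu$. By continuity of $u$ the spikes do not accumulate in finite time. This neuron is a leaky, quantized form of the play operator~\cite{KP}, and a relative of the recursion in~\cite[Appendix~B]{ML}.

\begin{lemma}\label{lem:LIF}
The map $u\mapsto\omega$ is causal and $\|u-w\|_\infty\leq\nu+\eta$. If $U$ is locally absolutely continuous, zero for $t\leq0$, and $\|u-U\|_\infty\leq\nu$, then $\|\omega\|_1\leq\|(D+1)U\|_1$.
\end{lemma}

\begin{proof}
The first sentence holds by construction. Just before a positive spike $U-w\geq\eta$, and just before a negative spike $U-w\leq-\eta$. So each spike lowers $|U-w|$ by $\eta$. Between spikes $(D+1)w=0$, hence $\frac{d}{dt}|U-w|\leq|(D+1)U|$ almost everywhere. The claim follows because $|U-w|$ starts at zero and stays nonnegative.
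\end{proof}

With a delay, the trace $w$ can be replaced by a smoother function without any loss of accuracy. The proof is in Appendix B.

\begin{lemma}[Use of Latency]\label{lem:delay}
Let $0<d\leq1$ and $\nu,\eta>0$. There is a map $u\mapsto z$, defined on the continuous functions $u$ that vanish for $t\leq0$ and satisfy $\|u-U\|_\infty\leq\nu$ for some $U\in e_r*\M$, with the following properties. The function $z$ vanishes for $t\leq0$, the measure $Lz$ on $[0,t]$ is determined by $u$ on $[0,t+d]$, and for every such $U$
\[
\|u-z\|_\infty\leq\nu+\eta,\qquad\|Lz\|_1\leq C\big(\|LU\|_1+d^{1-r}\|(D+1)U\|_1\big),
\]
where $C=C(r,\nu,\eta)$.
\end{lemma}

\section{The Staircase Law}\label{s:staircase}

\begin{theorem}[Staircase Law]\label{th:main}
Let $h$ have integer order $r\geq2$, let $J\geq1$ be an integer, and let $2J-1<\lambda<2J+1$. There are constants $c,C>0$, depending only on $h$ and $\lambda$, such that
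\begin{equation}\label{eq:main}
c\,\tau^{-(r-1)/J}\leq R\leq C\,\tau^{-(r-1)/J}\qquad\text{whenever }0<\tau\leq1 .
\end{equation}
The upper bound is attained with $b=0$. The lower bound holds for every $\lambda<2J+1$. If $\tau=0$, then $R=\infty$ for every $\lambda$.
\end{theorem}

\subsection{Lower Bound}
We prove a version that is uniform in $J$, since it is needed again in Section~\ref{s:large}.

\begin{lemma}\label{lem:lower}
Let $0<\tau\leq1$, $0<a<1$ and $J\geq1$, and suppose that $\gamma:=a(2J+1)-\lambda>0$. Then
\[
R\geq c\,\frac{\gamma}{J+1}\,\tau^{-(r-1)/J},\qquad c=c(h,a)>0.
\]
\end{lemma}

\begin{proof}
Let $Q$ satisfy (i)--(iii). We specify inputs through their filtered versions. By~(\ref{eq:inverse}), each $F\in C_c^\infty(0,\infty)$ equals $h*f$ for $f=\mu^{-1}*LF$, and we write $Q[F]:=Q(f)$. If two such functions $F$ agree on $[0,t]$, so do the corresponding inputs.

\medskip\noindent{\it Test signals.}
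Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $C_1\geq1$ be a constant depending on $h$, fixed below, and put
\[
\kappa=(C_1\tau)^{-1/J},\qquad\ell_j=\kappa^{-j}\quad(0\leq j\leq J).
\]
If $\kappa<2$, then $\tau^{-1/J}<2C_1$, and the claim follows from $R\geq1$ and $\gamma\leq2(J+1)$. So assume $\kappa\geq2$. For a center $t^*\geq4$ let $\psi_j(t)=\psi((t-t^*)/\ell_j)$ and
\[
P_j=a(\psi_0+2\psi_1+\dots+2\psi_j),\qquad Y_0=0,\qquad Y_j=P_{j-1}+a\psi_{j-1}\quad(j\geq1).
\]
We have $P_0-Y_0=a\psi_0$ and $P_j-Y_j=a(2\psi_j-\psi_{j-1})$, where $\psi_{j-1}=1$ on the support of $\psi_j$. Also $\|L\psi_j\|_1\leq C\ell_j^{1-r}$ and $\|L\psi_j\|_\infty\leq C\ell_j^{-r}$. Summing geometric series, we obtain for $0\leq j\leq J$
\begin{equation}\label{eq:test}
\|P_j-Y_j\|_\infty\leq a,\qquad\|LY_j\|_1\leq C\kappa^{1-r}\ell_j^{1-r},\qquad\|LP_j\|_\infty\leq C\ell_J^{-r},
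\end{equation}
with $C$ depending only on $r$. So $P_j$ can be approximated without paying for its narrowest bump.

Every $F$ used below is a finite sum of functions $\pm P_j$ with disjoint supports. Its input satisfies $\|f\|_\infty\leq C\|\mu^{-1}\|_1(C_1\tau)^{-r}$. We fix $C_1$ so that this is at most $\tau^{-r}\leq B$. Note also that $d\leq\ell_J\leq1$.

\medskip\noindent{\it One round.}
Suppose that $F$ is supported before $t^*-2$. Put $t_j=t^*-\ell_j-d$ for $0\leq j\leq J$, and $t_{J+1}=t^*$. Choose a sign $\varsigma=\pm1$ with
\[
\varsigma\int_{[0,t_0]}h(t^*-t)\,dQ[F](t)\leq0,
\]
and let $s_j=Q[F+\varsigma P_j]$. By the Latency Condition, $s_J=Q[F]$ on $[0,t_0]$ and $s_J=s_j$ on $[0,t_{j+1}]$. Let $W_j=|s_j|((t_j,t_{j+1}])$. On this interval $t^*-t\leq2\ell_j$. Since $P_J(t^*)=a(2J+1)$, the Accuracy Condition and~(\ref{eq:inverse}) give
\[
\gamma\leq\varsigma\,(h*s_J)(t^*)\leq\|\mu\|_1\sum_{j=0}^J(2\ell_j)^{r-1}W_j .
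\]
Hence there is an index $j$ with
\begin{equation}\label{eq:round}
W_j\geq c\,\frac{\gamma}{J+1}\,\ell_j^{1-r}.
\end{equation}
We end the round by replacing $F$ with $F+\varsigma P_j$ for this index.

\medskip\noindent{\it Repetition.}
Start from $F=0$ and play $n$ rounds with centers $4,8,\dots,4n$. Later rounds change the input only after $t^*+d$, so they do not change the output on $[0,t^*]$. Let $j_1,\dots,j_n$ be the chosen indices and $\Sigma_n=\sum_i\ell_{j_i}^{1-r}\geq n$. For the final input $f$, (\ref{eq:round}) gives $\|Q(f)\|_1\geq c\gamma(J+1)^{-1}\Sigma_n$.

Let $Y$ be the sum of the corresponding functions $\varsigma Y_{j_i}$. By~(\ref{eq:test}), $\|F-Y\|_\infty\leq a$ and $\|LY\|_1\leq C\kappa^{1-r}\Sigma_n$. The spike train $\Pi_{(1-a)/2}(\mu^{-1}*LY)$ thus has error below one, so $\OPT(f)\leq C\kappa^{1-r}\Sigma_n$ with $C=C(h,a)$. Insert both bounds into (iii), divide by $\Sigma_n$ and let $n\to\infty$. This yields $\rho\geq c\gamma(J+1)^{-1}\kappa^{r-1}$, and $\kappa\geq C_1^{-1}\tau^{-1/J}$ completes the proof.
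\end{proof}

For $\lambda<2J+1$ we take $a$ close to one and obtain the lower bound in~(\ref{eq:main}). If $\tau=0$, we choose $J$ with $2J+1>\lambda$, restrict the converter to $\F_B$ and let $B\to\infty$. This gives $R=\infty$.

The proof never uses that $Q(f)$ is a spike train, only that it belongs to $\M$. It therefore covers graded spikes. It also covers randomized converters that satisfy (ii) and (iii) in expectation: their mean output satisfies (i)--(iii) by linearity and convexity.

\subsection{Upper Bound by a Bank of LIF Neurons}
Let $F=h*f$. Let $s^*$ attain $\OPT(f)$, and put $\xi=\mu*s^*$ and $Y=e_r*\xi$. Then
\begin{equation}\label{eq:competitor}
\|F-Y\|_\infty\leq1,\qquad\|\xi\|_1\leq\|\mu\|_1\OPT(f).
\end{equation}
The objects $\xi$ and $Y$ appear only in the analysis. We construct a function $y$ from $F$, in such a way that $Ly$ obeys the Latency Condition, and output
\begin{equation}\label{eq:output}
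Q(f)=\Pi_\varepsilon(\mu^{-1}*Ly).
\end{equation}
By~(\ref{eq:inverse}) and Lemma~\ref{lem:round}, the error is at most $\|F-y\|_\infty+\varepsilon$, and $\|Q(f)\|_1\leq C\|Ly\|_1$. As $\lambda>2J-1$, we can fix $0<\varepsilon\leq1/2$ with
\begin{equation}\label{eq:eps}
(1+\varepsilon)\big[(1+\varepsilon)+(J-1)(2+3\varepsilon)\big]+2\varepsilon<\lambda .
\end{equation}
Constants in this subsection depend only on $h$ and $\lambda$.

\medskip\noindent{\it The filter bank.}
Let $0<c_1<1$ be a small constant, $\kappa=(c_1\tau)^{-1/J}$ and $\ell_j=\kappa^{-j}$. Write $K_j$ and $H_j$ for the filters of Lemma~\ref{lem:filter} at scale $\ell_j$. Define $A_1=\delta$ and $A_{j+1}=H_j*A_j$ for $1\leq j\leq J$. By telescoping,
\begin{equation}\label{eq:PR}
\delta=\sum_{i<j}K_i*A_i+A_j\qquad(1\leq j\leq J+1).
\end{equation}
Trivially $\|A_i\|_1\leq3^{i-1}$, but separation of scales gives much more. Convolving~(\ref{eq:PR}) with $H_j$ shows $A_{j+1}=H_j-\sum_{i<j}H_j*K_i*A_i$. By Lemma~\ref{lem:filter}(a) and (c),
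\[
\|A_{j+1}\|_1\leq2+\varepsilon+C3^J\kappa^{-r}\leq2+2\varepsilon
\]
if $c_1$ is small enough, because $\kappa\geq c_1^{-1/J}$. Thus $\|A_j\|_1\leq\nu_j$, where $\nu_1=1$ and $\nu_j=2+2\varepsilon$ for $j\geq2$.

\medskip\noindent{\it The neurons.}
For $1\leq j\leq J$ feed $u_j=A_j*F$ into the neuron of Lemma~\ref{lem:LIF} with $\nu=\nu_j$ and $\eta=\varepsilon$. Let $\omega_j$ be its spike train and $w_j$ its trace, and put $y_j=K_j*w_j$. By~(\ref{eq:competitor}), $U_j=A_j*Y$ satisfies $\|u_j-U_j\|_\infty\leq\nu_j$. Furthermore
\begin{equation}\label{eq:var}
\|(D+1)U_j\|_1\leq C\ell_{j-1}^{r-1}\|\xi\|_1 .
\end{equation}
For $j=1$ this follows from $(D+1)e_r=e_{r-1}$ and $\ell_0=1$. For $j\geq2$ it follows from $U_j=A_{j-1}*(H_{j-1}*e_r)*\xi$ and Lemma~\ref{lem:filter}(b). The function $Ly_j=\big((D+1)^{r-1}K_j\big)*\omega_j$ depends causally on $f$. Lemmas~\ref{lem:filter}(a) and~\ref{lem:LIF} give
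\begin{equation}\label{eq:channel}
\|Ly_j\|_1\leq C\ell_j^{1-r}\ell_{j-1}^{r-1}\|\xi\|_1=C\kappa^{r-1}\|\xi\|_1,\qquad
\|K_j*u_j-y_j\|_\infty\leq(1+\varepsilon)(\nu_j+\varepsilon).
\end{equation}

\medskip\noindent{\it The case $\tau=B^{-1/r}$.}
Take $y=y_1+\dots+y_J$. By~(\ref{eq:PR}),
\[
F-y=\sum_{j=1}^J(K_j*u_j-y_j)+A_{J+1}*F .
\]
The last term equals $A_J*(H_J*e_r)*\mu*f$. It is bounded by $C\ell_J^rB=Cc_1^r$, which is at most $\varepsilon$ for small $c_1$. So~(\ref{eq:eps}) and~(\ref{eq:channel}) give $\|F-y\|_\infty+\varepsilon<\lambda$ and $\|Ly\|_1\leq C\kappa^{r-1}\|\xi\|_1$. This converter is causal.

\medskip\noindent{\it The case $\tau=d$.}
Apply Lemma~\ref{lem:delay} to $u_J$ with $\nu=\nu_J$ and $\eta=\varepsilon$, and take $y=y_1+\dots+y_{J-1}+z$. By~(\ref{eq:PR}),
\[
F-y=\sum_{j<J}(K_j*u_j-y_j)+(u_J-z),
\]
so again $\|F-y\|_\infty+\varepsilon<\lambda$. We have $\|LU_J\|_1\leq3\|\xi\|_1$ and $d\geq\ell_J$. Together with~(\ref{eq:var}) this gives $\|Lz\|_1\leq C\kappa^{r-1}\|\xi\|_1$, and hence the same bound for $\|Ly\|_1$.

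\medskip
In both cases $\|Q(f)\|_1\leq C\kappa^{r-1}\OPT(f)\leq C\tau^{-(r-1)/J}\OPT(f)$. This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

\medskip
The number $2J-1=1+2+\dots+2$ has the same meaning in both halves of the proof. The slowest scale consumes one unit of the margin, and every further scale consumes two. For the standard synapse models we obtain the following.

\begin{corollary}[Current-Based Synapses]\label{cor:cuba}
Let $h$ be an alpha kernel or a double exponential, and let $2J-1<\lambda<2J+1$ for an integer $J\geq1$. For causal conversion of inputs bounded by one, $R\asymp\vartheta^{-1/(2J)}$ for $0<\vartheta\leq1$. For inputs in $\F$ and latency $0<d\leq1$, $R\asymp d^{-1/J}$.
\end{corollary}

Thus the worst-case excess of the best causal converter is of order $\vartheta^{-1/2}$ for $1<\lambda<3$, of order $\vartheta^{-1/4}$ for $3<\lambda<5$, and of order $\vartheta^{-1/6}$ for $5<\lambda<7$.

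\section{Sparsity for Large Margins}\label{s:large}
The constants in Theorem~\ref{th:main} depend on $\lambda$, so it does not tell us how much accuracy must be given up to remove the loss. The next theorem is uniform in $\lambda$.

\begin{theorem}[Logarithmic Margin]\label{th:log}
Let $h$ have integer order $r\geq2$. There are constants $c,C>0$, depending only on $h$, such that
\begin{equation}\label{eq:log}
c\,\tau^{-c/\lambda}\leq R\leq C\,\tau^{-C/\lambda}\qquad\text{for all }\lambda\geq2\text{ and }0<\tau\leq1 .
\end{equation}
In particular, along any sequence of parameters with $\lambda\geq2$ and $0<\tau\to0$, the ratio $R$ stays bounded if and only if $\liminf\lambda/\log(1/\tau)>0$.
\end{theorem}

For the lower bound, apply Lemma~\ref{lem:lower} with $a=1/2$ and $J=\lceil2\lambda\rceil\leq3\lambda$. Then $\gamma\geq(J+1)/2$, which gives the claim.

The upper bound needs a different converter. With about $\log(1/\tau)$ channels, adding the bounds~(\ref{eq:channel}) would leave a logarithmic loss, because one large spike of the benchmark is charged once in every channel. In Appendix C we replace the neurons of the fine channels by soft thresholding, for which these contributions cancel. The argument is a causal adaptation of wavelet shrinkage~\cite{DonohoJohnstone}. Its analysis follows the stopping-time ideas used to construct near-minimizers in~\cite{CDPX,KK}.

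\section{Conclusion}
Causal converters can be nearly as sparse as the offline optimum when a spike acts on the reconstruction at once. For decoding kernels of integer order $r\geq2$, latency, accuracy and sparsity instead compete according to~(\ref{eq:main}). At zero latency the optimal order is reached by LIF neurons working on geometrically spaced time scales, followed by a rounding stage. A bounded loss requires a margin logarithmic in the inverse reaction time, and such a margin suffices.

These are worst-case statements, and they do not predict the loss for a given input distribution. At the odd margins $\lambda=3,5,\ldots$ we only know, by monotonicity in $\lambda$, that $R$ lies between the two adjacent rates. For $\lambda\leq1$ we prove only a lower bound. The sharp rates for kernels of fractional order, and for kernels with zeros in the closed right half-plane, remain open.

\section*{Appendix A: Proof of Lemma~\ref{lem:round}}
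Since $r\geq2$, the functions $h$ and $Dh$ are integrable and $D^2h\in\M$. For $M>0$ let $m_M=M^{-1}1_{[0,M)}$. Put
\[
s^0=\IF_1(\sigma),\qquad E(t)=(\sigma-s^0)([0,t]),\qquad G=E-m_M*E .
\]
By~(\ref{eq:IF}), $\|E\|_\infty\leq1$ and $\|DE\|_1\leq2\|\sigma\|_1$. Therefore $\|G\|_\infty\leq2$. From $\|E-E(\cdot-t)\|_1\leq t\|DE\|_1$ we also get $\|G\|_1\leq M\|\sigma\|_1$.

For $\eta>0$ let $s^1=\IF_\eta(G)$. As $G$ is bounded, its spikes have amplitudes $\pm\eta$, and by~(\ref{eq:IF}) there are at most $M\|\sigma\|_1/\eta$ of them. The function $P=m_\eta*s^1$ is a sum of as many rectangular pulses of height $\pm1$. Hence
\[
\Pi_\varepsilon(\sigma):=s^0+DP
\]
belongs to $\mathbb{S}_1$, depends causally on $\sigma$, and has norm at most $(1+2M/\eta)\|\sigma\|_1$.

The reconstruction error is
\[
h*(\sigma-\Pi_\varepsilon(\sigma))=Dh*(E-P)=(Dh*m_M)*E+Dh*(G-P).
\]
For the first term, $\|Dh*m_M\|_1=\|h-h(\cdot-M)\|_1/M\leq2\|h\|_1/M$. For the second,
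\[
\|G-P\|_A\leq\|G-m_\eta*G\|_A+\|m_\eta*(G-s^1)\|_A\leq\tfrac{\eta}{2}\|G\|_\infty+\eta\leq2\eta,
\]
and $\|Dh*(G-P)\|_\infty\leq\|D^2h\|_1\|G-P\|_A$. The error is thus at most $2\|h\|_1/M+2\eta\|D^2h\|_1$. This is at most $\varepsilon$ for large $M$ and small $\eta$.\hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:delay}}
We first record a local estimate. Let $I$ be a closed interval of length $2\ell\leq1$. Let $\phi$ be smooth and supported in $I$, with $|D^i\phi|\leq C\ell^{-i}$ for $0\leq i\leq r$. If $Lx$ is a finite measure, then
\begin{equation}\label{eq:leibniz}
\|L(\phi x)\|_1\leq C\big(|Lx|(I)+\ell^{-r}\|x\|_{L^1(I)}\big).
\end{equation}
Indeed, $L=e^{-t}D^re^t$ and $e^t$ varies by a bounded factor on $I$, so it suffices to treat $D^r$ in place of $L$. Let $p$ be the Taylor polynomial of $x$ of degree $r-1$ at the left end of $I$. For $0\leq i<r$, repeated integration gives $\ell^i\|D^i(x-p)\|_{L^1(I)}\leq C\ell^r|D^rx|(I)$. Equivalence of norms on polynomials gives $\ell^i\|D^ip\|_{L^1(I)}\leq C\|p\|_{L^1(I)}$. Together,
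\[
\ell^i\|D^ix\|_{L^1(I)}\leq C\big(\|x\|_{L^1(I)}+\ell^r|D^rx|(I)\big),
\]
and the Leibniz rule yields~(\ref{eq:leibniz}).

\medskip\noindent{\it Construction.}
Let $\ell=d/2$ and $V=\|(D+1)U\|_1$. Run the neuron of Lemma~\ref{lem:LIF} on $u$. It fires at $n\leq V/\eta$ times $t_1,\dots,t_n$. Let $\bar w=K_\ell*w$, with the filter of Lemma~\ref{lem:filter} for $\varepsilon=1$. The function $(H_\ell*e_1)(t)=e^{-t}\big(1-\int_0^{t/\ell}k\big)$, $t\geq0$, is bounded by $3$ and vanishes for $t\geq\ell$. So $w-\bar w=H_\ell*e_1*\omega$ vanishes outside the intervals $[t_m,t_m+\ell]$, and
\begin{equation}\label{eq:wbar}
\|w-\bar w\|_1\leq3\ell V,\qquad\|L\bar w\|_1\leq C\ell^{1-r}V .
\end{equation}

Take a smooth partition of unity $\phi_i(t)=\phi(t/\ell-i)\geq0$, $i\in\mathbb{Z}$, with $\phi_i$ supported in $I_i=[(i-1)\ell,(i+1)\ell]$. Call $i$ {\it active} if $I_i$ meets one of the intervals $[t_m,t_m+\ell]$. At most $4n$ indices are active.

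For an active $i$ consider all continuous functions $\zeta$ that vanish for $t\leq0$ and satisfy
\begin{equation}\label{eq:local}
L\zeta\in\M,\qquad|\zeta-\phi_i(u-\bar w)|\leq\nu\phi_i\quad\text{everywhere}.
\end{equation}
They vanish outside $I_i$. With $x=U-\bar w$, the function $\phi_ix$ is one of them. Select $z_i$ among them, by a fixed rule depending only on $i$ and $\phi_i(u-\bar w)$, so that $\|Lz_i\|_1$ is at most twice the infimum. If the infimum is zero, then $z_i=0$ qualifies, because $\|\zeta\|_\infty\leq\|L\zeta\|_1$. Put
\[
z=\bar w+\sum_{i\text{ active}}z_i .
\]
The activity of $i$ and the function $z_i$ are determined by $u$ up to the right end of $I_i$. Hence $Lz$ on $[0,t]$ is determined by $u$ on $[0,t+2\ell]=[0,t+d]$.

\medskip\noindent{\it Accuracy.}
If $i$ is not active, then $\bar w=w$ on $I_i$, so $|\phi_i(u-\bar w)|\leq(\nu+\eta)\phi_i$. If $i$ is active, (\ref{eq:local}) applies. Summing over $i$ gives $|u-z|\leq\nu+\eta$.

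\medskip\noindent{\it Cost.}
We have $\|Lz_i\|_1\leq2\|L(\phi_ix)\|_1$ and $|x|\leq2\nu+\eta+|w-\bar w|$. Each point lies in at most three of the intervals $I_i$. By~(\ref{eq:leibniz}) and~(\ref{eq:wbar}),
\[
\sum_{i\text{ active}}\|Lz_i\|_1\leq C\big(\|Lx\|_1+\ell^{1-r}n+\ell^{-r}\|w-\bar w\|_1\big)\leq C\big(\|LU\|_1+\ell^{1-r}V\big).
\]
Adding the bound for $\|L\bar w\|_1$ finishes the proof.\hfill$\square$

\section*{Appendix C: Proof of the upper bound of Theorem~\ref{th:log}}
All constants here depend only on $h$. We keep the notation~(\ref{eq:competitor}) and the output stage~(\ref{eq:output}), with $\varepsilon=1$. Let $J\geq1$ be arbitrary, $\kappa=\max\{2,\tau^{-1/J}\}$ and $\ell_j=\kappa^{-j}$, so that $\ell_J\leq\tau$. We construct $y$ with
\begin{equation}\label{eq:goal}
\|F-y\|_\infty+1<C_2J,\qquad\|Ly\|_1\leq C\kappa^r\|\xi\|_1 .
\end{equation}
This suffices. For $\lambda\geq C_2$ take $J=\lfloor\lambda/C_2\rfloor\geq\lambda/(2C_2)$, which gives $R\leq C\tau^{-2C_2r/\lambda}$. For $2\leq\lambda<C_2$, Theorem~\ref{th:main} with margin $2$ gives $R\leq C\tau^{-(r-1)}\leq C\tau^{-C_2r/\lambda}$.

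Let $K_j$ and $H_j$, $0\leq j\leq J$, be the filters of Lemma~\ref{lem:filter} at scale $\ell_j$ for $\varepsilon=1$. Put $N_j=K_j*K_j$, and for $j\geq1$ put $S_j=K_j+K_{j-1}$ and $\Delta_j=K_j-K_{j-1}$. Each of these has norm at most $4$, and $S_j*\Delta_j=N_j-N_{j-1}$. Thus
\[
F=N_0*F+\sum_{j=1}^JS_j*\Delta_j*F+(\delta-N_J)*F .
\]
We approximate each of the $J+2$ terms with an error at most $C$, and let $y$ be the sum of the approximations. This gives the first part of~(\ref{eq:goal}).

\medskip\noindent{\it The coarsest term.}
Run the neuron of Lemma~\ref{lem:LIF} on $F$ with $\nu=\eta=1$, and take $y_0=N_0*w$. The error is at most $8$, and $\|Ly_0\|_1\leq C\|\omega\|_1\leq C\|\xi\|_1$.

\medskip\noindent{\it The finest term.}
Note that $\delta-N_J=(\delta+K_J)*H_J$. If $\tau=B^{-1/r}$, Lemma~\ref{lem:filter}(b) bounds this term by $C\ell_J^rB\leq C$, and we approximate it by zero. If $\tau=d$, we apply Lemma~\ref{lem:delay} with $\nu=5$, $\eta=1$ and $U=(\delta-N_J)*Y$. Here $\|LU\|_1\leq5\|\xi\|_1$ and $\|(D+1)U\|_1\leq C\ell_J^{r-1}\|\xi\|_1$. Since $\ell_J\leq d$, the cost is at most $C\|\xi\|_1$.

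\medskip\noindent{\it The intermediate terms.}
By Lemma~\ref{lem:filter}(b), the function $g_j=\Delta_j*e_r=(H_{j-1}-H_j)*e_r$ is supported in $[0,\ell_{j-1}]$ and bounded by $C_0\ell_{j-1}^{r-1}$ for some constant $C_0$. Put $\theta=C_0+4$, $\sh(x)=\sgn(x)\max\{|x|-\theta,0\}$ and
\[
y_j=S_j*\sh(\Delta_j*F)\qquad(1\leq j\leq J).
\]
This is causal and has error at most $4\theta$. It remains to bound $\|\sum_{j=1}^JLy_j\|_1$.

Define the closed sets
\[
G_j=\big\{x\in\mathbb{R}:\ |\xi|([x-\ell_{j-1},x+\ell_{j-1}])\geq\ell_{j-1}^{1-r}\big\},
\]
which satisfy $G_1\supseteq\dots\supseteq G_J$. Let $\xi_j$ be the restriction of $\xi$ to $G_j$, and let $\xi_{J+1}=0$. For any $t$, the interval $[t-\ell_{j-1},t]$ either has $|\xi|$-mass below $\ell_{j-1}^{1-r}$ or is contained in $G_j$. In both cases $|(g_j*(\xi-\xi_j))(t)|\leq C_0$. Together with $\|\Delta_j*(F-Y)\|_\infty\leq4$ this gives $\|\Delta_j*F-g_j*\xi_j\|_\infty\leq\theta$. Consequently
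\[
\sh(\Delta_j*F)=g_j*\xi_j+E_j,\qquad|E_j|\leq2\theta,
\]
and $E_j$ vanishes wherever $g_j*\xi_j$ does. In particular it vanishes outside $G_j^+=G_j+[0,\ell_{j-1}]$. Since $LS_j*g_j=N_j-N_{j-1}$,
\begin{equation}\label{eq:split}
\sum_{j=1}^JLy_j=\sum_{j=1}^J(N_j-N_{j-1})*\xi_j+\sum_{j=1}^JLS_j*E_j .
\end{equation}
Summation by parts turns the first sum into $\sum_j(N_j-N_0)*(\xi_j-\xi_{j+1})$. The measures $\xi_j-\xi_{j+1}$ are restrictions of $\xi$ to disjoint sets, so this sum has norm at most $8\|\xi\|_1$.

The second sum in~(\ref{eq:split}) has norm at most $C\sum_j\ell_j^{-r}|G_j^+|$, where $|G_j^+|$ is the Lebesgue measure. We bound it by a covering argument. For $j=J,J-1,\dots,1$ in this order, select a maximal family of intervals $[x-\ell_{j-1},x+\ell_{j-1}]$ with $x\in G_j$ that are disjoint from each other and from all intervals selected before. Let $n_j$ be the number selected at stage $j$. Disjointness gives
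\[
\sum_{j=1}^Jn_j\ell_{j-1}^{1-r}\leq\|\xi\|_1 .
\]
By maximality, every point of $G_j$ is within $2\ell_{j-1}$ of the center of an interval selected at some stage $i\geq j$. Hence $|G_j^+|\leq5\ell_{j-1}\sum_{i\geq j}n_i$. Using $\kappa^{r-1}\geq2$ we conclude that
\[
\sum_{j=1}^J\ell_j^{-r}|G_j^+|\leq5\kappa^r\sum_{i=1}^Jn_i\sum_{j\leq i}\ell_{j-1}^{1-r}\leq10\kappa^r\sum_{i=1}^Jn_i\ell_{i-1}^{1-r}\leq10\kappa^r\|\xi\|_1 .
\]
This proves the second part of~(\ref{eq:goal}), and with it the theorem.\hfill$\square$

\end{document}
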